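# A Logarithmic Law for the Power Gain of Restricted Permutations in Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much sample size a fixed, data-independent set of permutations can save over full relabeling in the MMD two-sample test. We work with local alternatives and small levels $\alpha$. The answer depends on a number $\kappa\in(0,1]$, the null variance in the direction of the signal divided by the largest null variance. First, no fixed set saves more than a factor $\log(1/\kappa)/(1-\kappa)$ as $\alpha\to0$. Second, block designs give a strict saving whenever $\kappa<1$, and swapping blocks of geometrically decreasing sizes attains the logarithmic order. For every bounded kernel of infinite rank, the largest saving over all alternatives lies between $(\log 2-o(1))\log\log(1/\alpha)$ and $\log\log(1/\alpha)+O(1)$. Third, a set that saves a factor $G>1$ against one alternative needs at least $(2e^{G-1}-1)/G$ times the sample size of the full test against another.

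## 1 Introduction

A permutation test stays exact when the symmetric group is replaced by any fixed subset, provided the reference permutations are composed with the inverse of a random base permutation (Hemerik and Goeman, 2018; Ramdas et al., 2023). Ho (2025) starts from this fact and argues that block-restricted cross-swaps make the mean difference and the maximum mean discrepancy (MMD) more powerful at every alternative. That paper leaves the optimal design open and suggests asymptotic efficiency as a criterion. Its power argument compares two upper bounds on critical values, so it does not settle whether a gain exists, and we do not rely on it.

Gains are known in other settings. Koning and Hemerik (2024) improve on Monte Carlo sampling with subgroups whose contrasts are orthogonal. Koning (2024) finds that such subgroups can beat the whole group for the maxT method when the dimension is very large relative to the sample size. For the univariate mean difference, Kim and Kim (2026) characterize when a permutation distribution attains the optimal local power. Their strict improvement uses stratum effects outside the i.i.d. local model. Domingo-Enrich, Dwivedi and Mackey (2025) show that permuting bins of observations loses little power for quadratic statistics such as the MMD, and ask whether the gains found by Koning and Hemerik carry over.

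These results give neither a first-order gain for the MMD under i.i.d. sampling nor a limit on that gain over all fixed sets. We prove both.

**Approach.** We treat a set of labelings as a code and the statistic as a prescribed decoder. This is the setting of mismatched decoding, where structured codes can outperform independent random ones (Lapidoth, 1996; Scarlett et al., 2015). High power forces the code to have small Gaussian widths, and small widths limit its size.

For the second step we couple the code to a Gaussian vector by stochastic localization (Eldan, 2013), in the manner of the martingale embeddings of Eldan, Mikulincer and Zhai (2020). Related links between Gaussian geometry and information appear in Bai, Wu and Özgür (2023) and Pathak and Zhivotovskiy (2026).

**Contributions.**

- **A ceiling for all fixed designs.** The gain is asymptotically at most $\log(1/\kappa)/(1-\kappa)$. Uniformly over alternatives, it is at most $\log\min\{1/\kappa,\log(1/\alpha)\}+O(1)$ (Theorem 4.1).
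- **No uniform improvement.** Every gain costs an exponentially larger loss in the leading eigendirection (Theorem 4.2).
- **Block designs near the ceiling.** Geometric blocks attain the uniform bound up to the factor $\log2\approx0.69$ (Theorem 5.1). Equal blocks match the ceiling through second order in $1-\kappa$ for eigendirections and balanced samples (Theorem 5.2). A strict gain is possible exactly when $\kappa<1$ (Corollary 5.4).

Section 2 sets up the problem. Section 3 bounds the size of a decodable code, and Section 4 deduces the limits on power. Section 5 gives the designs, and Section 6 states what remains open.

## 2 Setup and Gaussian Limit

### 2.1 Two-sample framework and notation

Fix a distribution $P$ and a bounded kernel with measurable feature map $\phi$ into a separable Hilbert space. Let $\Sigma\ne0$ be the covariance operator of $\phi$ under $P$. Rescale the kernel so that the largest eigenvalue of $\Sigma$ is $1$, with unit eigenvector $e_1$. The rank of the kernel means the rank of $\Sigma$.

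We observe independent $Z_1,\dots,Z_N$, where $N=n_1+n_2$ and $h=1/n_1+1/n_2\to0$. The last $n_2$ observations have law $P$. The first $n_1$ have density $1+\sqrt{sh}\,f$ with respect to $P$.

The *direction* $f$ is bounded, has $\mathbb E_Pf=0$, and is scaled so that $\mu=\mathbb E_P[f\phi]$ has norm one. The squared population MMD is then $sh$. Put
$$\kappa=\langle\mu,\Sigma\mu\rangle\in(0,1],\qquad \ell=\log(1/\alpha),\qquad \Lambda(\kappa)=\frac{\log(1/\kappa)}{1-\kappa},\quad\Lambda(1)=1 .$$
Every unit eigenvector $e$ with eigenvalue $\lambda>0$ occurs as $\mu$, with $\kappa=\lambda$: take $f=\langle\phi-\mathbb E_P\phi,e\rangle/\lambda$. We call this an *eigendirection*.

The statistic $T$ is the unbiased $\widehat{\mathrm{MMD}}^2$. All proofs also apply to the biased version, and so to the squared norm of the mean difference of bounded vectors.

### 2.2 Fixed designs and their gain

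A *design* $\mathcal D$ specifies, for each $N$, an exchangeable tuple $(\sigma_0,\dots,\sigma_M)$ of permutations independent of the data. The number $M$ may depend on $N$. With $Z'=Z_{\sigma_0^{-1}}$ and $T_m=T(Z'_{\sigma_m})$, so that $T_0=T(Z)$, the test rejects when
$$\#\{0\le m\le M:T_m\ge T_0\}\le\alpha(M+1).$$
It has level $\alpha$ in finite samples (Ramdas et al., 2023, Theorem 3). Examples are independent draws from a fixed set, as in Theorem 2.1 of Ho (2025), and a fixed set listed in uniformly random order. The full test lists all permutations.

Fix $\beta\in(0,1/2)$. A design *detects* $(f,s)$ if the lower limit of its power as $N\to\infty$ is at least $1-\beta$. Let $s_\alpha(f;\mathcal D)$ be the infimum of such $s$, and define
$$G_\alpha(f;\mathcal D)=\frac{s_\alpha(f;\mathrm{full})}{s_\alpha(f;\mathcal D)},\qquad G^*_\alpha(f)=\sup_{\mathcal D}G_\alpha(f;\mathcal D).$$
Since $s=\mathrm{MMD}^2/h$, the gain $G_\alpha$ is the Pitman ratio of sample sizes. The design in the supremum may be tailored to the kernel, $P$, $f$ and $\alpha$. Constants in $O(\cdot)$ depend only on $\Sigma$, $\beta$ and parameters declared fixed.

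### 2.3 The limit experiment

A labeling is a set $A$ of $n_1$ indices. Its *contrast* is the unit vector
$$v_A=h^{-1/2}(\mathbf 1_A/n_1-\mathbf 1_{A^c}/n_2).$$
If $A$ and $A'$ differ by $L$ cross-swaps, then
$$\langle v_A,v_{A'}\rangle=\sqrt h\sum_{i\in A'}v_A(i)=1-hL.\tag{1}$$
Let $Q_A$ be the law of the data when the first sample occupies the positions in $A$. Given the permutations, $T_m$ is the statistic of $Z'$ under the labeling $A_m=\sigma_m\{1,\dots,n_1\}$, and $Z'\sim Q_{A_0}$.

Below, $\xi,\xi_1,\xi_2,\dots$ are i.i.d. $N(0,\Sigma)$, and $g$ is a standard Gaussian scalar or vector. For Euclidean unit vectors $v$ and a *true vector* $v_0$, set
$$W(v)=\sqrt s\,\langle v,v_0\rangle\mu+\Xi v,\qquad \Xi v=\sum_iv(i)\xi_i .$$

**Lemma 2.1 (Gaussian limit).** Suppose the Gram matrix of the contrasts of $A_0,\dots,A_{K-1}$ converges to that of $v_0,\dots,v_{K-1}$, with $K$ fixed. Under $Q_{A_0}$, the vector $(T(A_j)/h+\operatorname{tr}\Sigma)_j$ converges in law to $(\|W(v_j)\|^2)_j$.

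*Proof.* Put $W_j=\sum_iv_{A_j}(i)\phi(Z_i)$. Then $T(A_j)=h\|W_j\|^2-\hat\sigma_1^2/n_1-\hat\sigma_2^2/n_2$, where $\hat\sigma_1^2,\hat\sigma_2^2$ are the traces of the two sample covariances. Both tend to $\operatorname{tr}\Sigma$ in probability.

By (1), the means and covariances of the $W_j$ converge to those of the $W(v_j)$. The summands are independent and have norm $O(\sqrt h)$, so Lindeberg's theorem applies to every finite-dimensional projection $\Pi$. The remainder has variance at most $(1+o(1))\mathbb E_P\|(I-\Pi)\phi\|^2$, which can be made arbitrarily small. ∎

Two independent uniform contrasts are asymptotically orthogonal to each other and to the true one. By Lemma 2.1 and the criterion of Hoeffding (1952), the full test has limiting power $\mathbb P(\|\sqrt s\mu+\xi\|>q_\alpha)$, where $q_\alpha$ is the upper $\alpha$-quantile of $\|\xi\|$. Gaussian concentration and $\|\xi\|\ge|\langle\xi,e_1\rangle|$ give $q_\alpha=\sqrt{2\ell}+O(1)$. Hence, uniformly in $f$,
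$$s_\alpha(f;\mathrm{full})=2\ell+O(\sqrt\ell).\tag{2}$$

## 3 Gaussian Widths and the Size of a Decodable Code

### 3.1 From a design to a code

Let $\eta=(1-2\beta)/4$. Call a finite set $C$ of unit vectors *$(\mu,s)$-decodable* if, for every choice of true vector $v_0\in C$,
$$\mathbb P\big(\|W(v)\|\le\|W(v_0)\|\text{ for all }v\in C\big)\ge\eta.\tag{3}$$

**Lemma 3.1 (Reduction).** Suppose one design detects both $(f,s)$ and $(f',s')$, which may coincide. Then some set $C$ with $|C|\ge\eta^3/\alpha$ is decodable for both.

*Proof.* Let $K=\lceil\eta/\alpha\rceil$. Rejection requires $M+1\ge1/\alpha$, so $M+1\ge K$. On rejection, at most $\alpha M$ indices $m\ge1$ have $T_m\ge T_0$. By exchangeability, one of $1,\dots,K-1$ is among them with conditional probability at most $(K-1)\alpha\le\eta$.

For $j<K$, let $p_j$ be the $Q_{A_j}$-probability that $T(A_j)$ is the strict maximum of $T(A_0),\dots,T(A_{K-1})$. Define $p_j'$ likewise for the second alternative. For large $N$, each has expectation at least $1-\beta-\eta$ over the design. Since $\min(p_j,p_j')\ge p_j+p_j'-1$, some deterministic tuple has
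$$K^{-1}\sum_j\min(p_j,p'_j)\ge2\eta .$$
Pass to a subsequence on which these probabilities and the Gram matrix converge. At least $\eta K$ indices have both limits at least $\eta$. Call them good.

If two labelings have the same limiting contrast, then $hL\to0$ by (1). The squared Hellinger distance between their data laws is at most $2Lsh\,\mathbb E_Pf^2$, which tends to zero. The strict-maximum events are disjoint, so at most $1/\eta$ good indices share a limiting contrast.

The good indices therefore give at least $\eta^2K$ distinct vectors. They satisfy (3) by Lemma 2.1 and the portmanteau theorem. ∎

### 3.2 Decodability bounds the widths

Fix a $(\mu,s)$-decodable set $C$. Define constants $r=\sqrt{4\operatorname{tr}\Sigma/\eta}$, $c=\eta/4$ and $B=1+\sqrt{2/\eta}$. We use the following perturbed versions of $s$ and $\kappa$:
$$\bar s=(\sqrt s+r)^2,\qquad \nu=\frac{\max\{c,\sqrt{\kappa s}-r\}^2}{\bar s}\in(0,1).$$
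For $v_0\in C$, let $\Psi_{v_0}(a,b)=\mathbb E\max_{v\in C}\langle av_0+bg,v\rangle$.

**Lemma 3.2 (Width bound).** For every $v_0\in C$:

(a) If $a,b\ge0$ and $\nu a^2\le\bar sb^2$, then
$$\Psi_{v_0}(a,b)\le\sqrt{(1-\nu)a^2+\bar sb^2}+Bb.$$
The same statement holds with $\nu$ replaced by $0$.

(b) If $\Gamma\ge\bar s/\nu$, then with probability at least $\eta/4$, the vector $v_0$ is the unique maximizer of $\langle\sqrt\Gamma v_0+g,v\rangle$ over $C$.

*Proof.* Write $v=tv_0+v^\perp$ with $v^\perp\perp v_0$. Then $W(v)=tW(v_0)+\Xi v^\perp$, and the process $\Xi v^\perp$ is independent of $W(v_0)$.

Each of the events $\|W(v_0)-\sqrt s\mu\|>r$ and $|\langle W(v_0),e_1\rangle|<c$ has probability at most $\eta/4$. So there is a value $w$ of $W(v_0)$ outside both events with
$$\mathbb P\big(\|tw+\Xi v^\perp\|\le\|w\|\text{ for all }v\in C\big)\ge\eta/2.\tag{4}$$
With $\hat w=w/\|w\|$, we have $\|w\|^2\le\bar s$ and $\langle\hat w,\Sigma\hat w\rangle\ge\nu$.

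(a) By homogeneity, assume $(1-\nu)a^2+\bar sb^2=\bar s$. Then $x=a/\sqrt{\bar s}$ lies in $[0,1]$, and $b^2=1-(1-\nu)x^2$.

Choose $z$ so that $u=x\hat w+ze_1$ is a unit vector and $z\langle e_1,\hat w\rangle\ge0$. Put $a'=\langle u,w\rangle$ and $b'=\|\Sigma^{1/2}u\|$. Then $a'\ge x\|w\|$. Since $(I-\Sigma)e_1=0$,
$$1-b'^2=x^2\langle\hat w,(I-\Sigma)\hat w\rangle\le(1-\nu)x^2,$$
so $b'\ge b$.

Project (4) on $\pm u$. For either sign, $\max_v(\pm a't+b'\langle g,v^\perp\rangle)$ is at most $\|w\|$ with probability at least $\eta/2$. Its variance is at most $b'^2$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, its mean is at most $\|w\|+b'\sqrt{2/\eta}$. Replacing $v^\perp$ by $v$ adds at most $b'$ to the mean.

Thus the convex function $(a,b)\mapsto\Psi_{v_0}(a,b)-Bb$ is at most $\|w\|$ at $(\pm a',b')$. The same is true at $(\pm a',0)$, and hence at $(x\|w\|,b)$. The function is $1$-Lipschitz in its first argument, so it is at most $\sqrt{\bar s}$ at $(x\sqrt{\bar s},b)$. This is the claim. The argument also works with $0$ in place of $\nu$.

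(b) Projecting (4) on $\hat w$ shows that, with probability at least $\eta/2$, we have $\langle g,v^\perp\rangle\le(1-t)\sqrt\Gamma$ for all $v$. Intersect with the independent event $\langle g,v_0\rangle>0$. Then, for $v\ne v_0$,
$$\langle\sqrt\Gamma v_0+g,v-v_0\rangle=\langle g,v^\perp\rangle-(1-t)(\sqrt\Gamma+\langle g,v_0\rangle)<0.\qquad∎$$

### 3.3 Widths bound the information

Let $V$ be uniform on $C$, and let $Y_u=uV+\mathsf B_u$, where $\mathsf B$ is an independent standard Brownian motion. Put $\hat V_u=\mathbb E[V\mid Y_u]$ and $\mathrm{mmse}(u)=\mathbb E|V-\hat V_u|^2$. The endpoint $Y_u$ is sufficient for the path up to time $u$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that
$$I(\Gamma):=I(V;Y_\Gamma)=\tfrac12\int_0^\Gamma\mathrm{mmse}(u)\,du .$$

**Lemma 3.3 (Information lower bound).** If $\Gamma\ge\bar s/\nu$, then $I(\Gamma)\ge\log|C|-O(\sqrt\Gamma)$.

*Proof.* Let $p_v$ be the density of $N(\sqrt\Gamma v,I)$. Put $Y=\sqrt\Gamma V+g$ and $\mathcal Z=\sum_vp_v(Y)/p_V(Y)$. Then $\log|C|-I(\Gamma)=\mathbb E\log\mathcal Z$.

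Given $V=v_0$, the variable $\log\mathcal Z$ is a $2\sqrt\Gamma$-Lipschitz function of $g$. It falls more than $2\sqrt{8\Gamma/\eta}$ below its mean with probability at most $\eta/8$. Let $\Omega_{v_0}$ be the region where $v_0$ uniquely maximizes $\langle Y,v\rangle$. Lemma 3.2(b) gives
$$\int_{\Omega_{v_0}}\sum_vp_v=\mathbb E[\mathcal Z\mathbf 1_{\Omega_{v_0}}\mid v_0]\ge\frac\eta8\exp\Big(\mathbb E[\log\mathcal Z\mid v_0]-2\sqrt{8\Gamma/\eta}\Big).$$
The regions are disjoint, so the left side has average at most $1$ over $v_0$. Jensen's inequality and $\Gamma\ge1$ finish the proof. ∎

**Lemma 3.4 (Coupling).** Let $0\le\gamma\le\Gamma$, and let $\chi\ge0$ be continuous. Put $a=\gamma\chi(\gamma)$ and $b^2=\gamma\chi(\gamma)^2+\int_\gamma^\Gamma\chi^2$. Then
$$a+\int_\gamma^\Gamma\chi(u)\,\mathrm{mmse}(u)\,du\le\max_{v_0\in C}\Psi_{v_0}(a,b).$$

*Proof.* The innovation process $\tilde{\mathsf B}_u=Y_u-\int_0^u\hat V$ is a standard Brownian motion in the filtration of $Y$. Using independent randomness, draw $V_0$ from the posterior of $V$ given $Y_\gamma$. Then $(V_0,Y_\gamma)$ has the law of $(V,Y_\gamma)$. It is also independent of the increments of $\tilde{\mathsf B}$ after time $\gamma$. Hence
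$$U=\chi(\gamma)Y_\gamma+\int_\gamma^\Gamma\chi\,d\tilde{\mathsf B}$$
has the law of $aV_0+bg$, with $g$ independent of $V_0$.

Now $\mathbb E\langle Y_\gamma,V\rangle=\gamma$, $d\tilde{\mathsf B}_u=(V-\hat V_u)du+d\mathsf B_u$, and $\mathbb E\langle V,V-\hat V_u\rangle=\mathrm{mmse}(u)$. So the left side of the claim equals $\mathbb E\langle U,V\rangle$. This is at most $\mathbb E\max_{v\in C}\langle U,v\rangle$. ∎

**Theorem 3.5 (Information upper bounds).** For a $(\mu,s)$-decodable set,
$$2I(\bar s/\nu)\le\bar s\,\Lambda(\nu)+4B\sqrt{\bar s/\nu}.\tag{5}$$
Moreover, for every $\Gamma\ge\bar s$,
$$2I(\Gamma)\le\bar s\Big(1+\log\frac{1+\Gamma/\bar s}2\Big)+4B\sqrt\Gamma.\tag{6}$$

*Proof.* For (5), take $\gamma_1=\Gamma=\bar s/\nu$. For (6), replace $\nu$ by $0$ and take $\gamma_1=(\Gamma-\bar s)/2$. In both cases put
$$D=\frac{\bar s}{1-\nu},\qquad\chi(u)=\frac D{D+\min(u,\gamma_1)} .$$

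Let $\gamma\le\gamma_1$ and $x=\chi(\gamma)$, so that $x\ge\nu$. In both cases $\int_\gamma^\Gamma\chi^2=D(x-\nu)$. The quantities in Lemma 3.4 are therefore
$$a=D(1-x),\qquad b^2=D\{1-\nu-(1-x)^2\}\le\min\{\bar s,2Dx\}.$$
They satisfy $(1-\nu)a^2+\bar sb^2=\bar s^2$ and $a\le\bar s$, which imply $\nu a^2\le\bar sb^2$. Lemmas 3.2(a) and 3.4 give
$$F(\gamma):=\int_\gamma^\Gamma\chi\cdot\mathrm{mmse}\le\bar s-a+Bb=D(x-\nu)+Bb .$$

Since $1/\chi(u)=1+\min(u,\gamma_1)/D$, Fubini's theorem yields
$$
\begin{aligned}
2I(\Gamma)&=F(0)+\frac1D\int_0^{\gamma_1}F\\
&\le\bar s+D\log\Big(1+\frac{\gamma_1}D\Big)-\nu\gamma_1+B\sqrt{\bar s}+B\int_0^{\gamma_1}\sqrt{\frac2{D+\gamma}}\,d\gamma .
\end{aligned}
$$
The last two terms sum to at most $4B\sqrt\Gamma$. Substituting the two parameter choices gives (5) and (6). ∎

## 4 From Code Size to Limits on Power

### 4.1 The largest possible gain

**Theorem 4.1 (Ceiling).** For every fixed direction $f$,
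$$\boxed{\ \limsup_{\alpha\to0}G^*_\alpha(f)\le\frac{\log(1/\kappa)}{1-\kappa}.\ }$$
The right side is read as $1$ when $\kappa=1$. Moreover, as $\alpha\to0$, uniformly in $f$,
$$G_\alpha^*(f)\le\log\min\{1/\kappa,\ell\}+O(1).$$

*Proof.* Suppose a design detects $(f,s)$. By (2) we may assume $s\le3\ell$. Lemmas 3.1 and 3.3, together with (5), give
$$2\ell\le\bar s\,\Lambda(\nu)+O\big(\sqrt{\bar s/\nu}\big).\tag{7}$$
We have $\nu\ge c^2/\bar s$ and $\Lambda(\nu)\le1+\log(1/\nu)$. Hence
$$2\ell\le\bar s\{\log(1/\nu)+O(1)\}.\tag{8}$$
In particular, $s$ is at least a constant multiple of $\ell/\log\ell$. So $\bar s/s=1+O(\sqrt{\log\ell/\ell})$.

If $f$ is fixed, then $\nu\to\kappa$. The first claim follows from (2) and (7).

For the second claim, use $\max\{c,y-r\}\ge cy/(c+r)$ with $y=\sqrt{\kappa s}$. This gives $1/\nu=O(1/\kappa)$. Also $1/\nu\le\bar s/c^2=O(\ell)$. Now apply (2) and (8). ∎

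For the mean difference in one dimension, or with isotropic covariance, every direction has $\kappa=1$. In those cases no fixed design gains to first order.

### 4.2 The price of a gain

**Theorem 4.2 (No uniform improvement).** Let $f_1$ be the eigendirection of $e_1$. Suppose designs $\mathcal D_\alpha$ satisfy $\liminf_{\alpha\to0}G_\alpha(f;\mathcal D_\alpha)\ge G>1$ for some $f$. Then
$$\limsup_{\alpha\to0}G_\alpha(f_1;\mathcal D_\alpha)\le\frac G{2e^{G-1}-1}<\frac1G .$$

*Proof.* Choose detected signals $s$ and $s_1$, for $f$ and $f_1$, within factors $1+o(1)$ of their infima. It suffices to treat subsequences on which $s_1=O(\ell)$. Both signals tend to infinity by (8). Since $f_1$ has $\kappa=1$, its parameters satisfy $\bar s_1/\nu_1=(1+o(1))s_1$.

Lemma 3.1 gives one code that is decodable for both alternatives. Take $\Gamma=\max\{\bar s,\bar s_1/\nu_1\}$. Apply Lemma 3.3 to $f_1$ and (6) to $f$. For some $\ell'=\ell-O(\sqrt\ell)$,
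$$x:=\frac{2\ell'}{\bar s}\le1+\log\frac{1+\Gamma/\bar s}2 .$$
By (2), $x\ge G-o(1)$. This excludes $\Gamma=\bar s$, so $\Gamma=(1+o(1))s_1$.

Rearranging gives $\Gamma/(2\ell')\ge(2e^{x-1}-1)/x$. The right side increases for $x\ge1$, so (2) gives the first inequality. The second holds because $2e^{G-1}-1>G^2$ for $G>1$. ∎

## 5 Design of Block-Restricted Permutations

The designs below have finitely many labelings for each $\alpha$. Their rejection events are unions of sets defined by strict inequalities. By Lemma 2.1, it is enough to show that the rejection probability tends to one in the limit experiment.

### 5.1 Paired blocks

Given weights $d_1,\dots,d_J>0$, take disjoint blocks of $\lfloor d_j/(2h)\rfloor$ indices in each sample. The blocks fit if $\sum_jd_j\le2$. When $n_1=n_2$, they fit if $\sum_jd_j\le4$.

Let $\pi_j$ exchange the $j$th blocks of the two samples by disjoint cross-swaps. The *paired-block design* lists the group of order $2^J$ generated by the $\pi_j$. Its $p$-value is the fraction of group elements whose statistic is at least the observed one.

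Exchanging the blocks in $E\subseteq\{1,\dots,J\}$ gives the limiting contrast
$$v_E=v_0-\sum_{j\in E}a_j,\qquad\langle a_i,a_j\rangle=d_j\mathbf 1\{i=j\},\qquad\langle a_j,v_0\rangle=d_j/2 .\tag{9}$$

### 5.2 Geometric block sizes

The noise at a given distance from the observed labeling depends on the number of blocks *per scale*. The $p$-value depends on the *total* number of blocks. Spreading the block sizes over many scales exploits this difference.

**Theorem 5.1 (Logarithmic gain).** For every $\delta>0$ there is $\omega_0$ with the following property. Whenever $\omega_0\le\omega\le\ell$, one paired-block design $\mathcal D$ satisfies
$$G_\alpha(f;\mathcal D)\ge(\log2-\delta)\log\omega\qquad\text{for all }f\text{ with }\kappa\le1/\omega .$$
It moves at most a fraction $\delta$ of either sample.

*Proof.* Fix a small $\varepsilon\le\delta$. All limits are as $\omega\to\infty$, uniformly in $\ell\ge\omega$ and $\kappa\le1/\omega$. Set
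$$R=\frac{2\ell}{(1-2\varepsilon)(\log2)\log\omega},\qquad s=\frac{(1+\varepsilon)^2R}{1-3\varepsilon},\qquad d_*=\omega^{-(1-\varepsilon)},$$
$$d_j=\frac{4\varepsilon}Re^{-2j/R},\qquad 1\le j\le J=\Big\lfloor\frac R2\log\frac{4\varepsilon}{d_*}\Big\rfloor .$$
Then $\sum_jd_j\le2\varepsilon$, so the design moves at most a fraction $\varepsilon$ of either sample. Also $R\ge\omega/\log\omega$, so $(\kappa+1/s)/d_*\to0$. Write $d(E)=\sum_{j\in E}d_j$.

*Step 1: few sets have small weight.* We have $Rd_{J-i}/d_*\ge1+2i/R$. Therefore
$$\#\{E:d(E)\le d_*\}\le e^R\prod_j\big(1+e^{-Rd_j/d_*}\big)\le e^{2R}.$$
For large $\omega$, the choice of $R$ gives $2^{-J}e^{2R}\le\alpha$. It remains to show that $\|W(v_E)\|<\|W(v_0)\|$ for all $E$ with $d(E)>d_*$.

*Step 2: scalar noise.* Let $\psi(x)=\mathbb E(g-x)_+$. This function decreases, and $\int_0^\infty\psi=1/4$. For $\lambda>0$, the numbers $x_j=\lambda\sqrt{d_j}$ satisfy $x_j-x_{j+1}\ge x_j/(R+1)$. Thus $\sum_jx_j\psi(x_j)\le(R+1)/4$, and
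$$\mathbb E\max_{d(E)\le d}\sum_{j\in E}\sqrt{d_j}\,g_j\le\lambda d+\sum_j\sqrt{d_j}\,\psi(x_j)\le\lambda d+\frac{R+1}{4\lambda}.$$
The best $\lambda$ gives the bound $\sqrt{(R+1)d}$.

*Step 3: vector noise.* We use Chevet's inequality in the following form. For a finite set of vectors $x$ that contains $0$ and has $|x|^2\le d$,
$$\mathbb E\max_x\|\Xi x\|\le\mathbb E\max_x\langle g,x\rangle+\sqrt{d\operatorname{tr}\Sigma}.$$
To check it, let $u$ range over the unit ball, put $\varsigma(u)=\|\Sigma^{1/2}u\|\le1$, and let $z$ be an independent standard normal. Compare the processes
$$\langle u,\Xi x\rangle+|x|\varsigma(u)z\qquad\text{and}\qquad\varsigma(u)\langle g,x\rangle+|x|\langle u,\xi\rangle .$$
Their variances agree. The first covariance exceeds the second by
$$(|x||x'|-\langle x,x'\rangle)\big(\varsigma(u)\varsigma(u')-\langle u,\Sigma u'\rangle\big)\ge0 .$$
Slepian's lemma, and Jensen's inequality in $z$, give the bound.

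Let $N_E=\Xi\sum_{j\in E}a_j$. Apply Step 2, Chevet's inequality and Gaussian concentration with deviation $\varepsilon\sqrt{Rd}/4$. Do this at the $O(\log\omega)$ values $d=d_*(1+\varepsilon/2)^i$ needed to cover $[d_*,2\varepsilon]$. Treat the scalar process $-\langle\mu,N_E\rangle/\sqrt\kappa$, which has the law in Step 2, in the same way.

Outside an event of probability $O(\log\omega)e^{-\varepsilon^2R/32}=o(1)$, every $E$ with $d=d(E)>d_*$ satisfies
$$\|N_E\|^2\le(1+\varepsilon)^2Rd=(1-3\varepsilon)sd,\qquad-\langle\mu,N_E\rangle\le\sqrt{\kappa sd}.$$

*Step 4: comparison.* Put $\zeta=\Xi v_0$ and $t=1-d/2$. Then $W(v_E)=t\sqrt s\mu+\zeta-N_E$, and $1-t^2\ge(1-\varepsilon/2)d$. Expanding the squares gives
$$\frac{\|W(v_E)\|^2-\|W(v_0)\|^2}{sd}\le-\frac{5\varepsilon}2+\frac{\|\zeta\|}{\sqrt s}+\frac{2(\sqrt\kappa+\|\zeta\|/\sqrt s)}{\sqrt{d_*}} .$$
The right side does not depend on $E$ and is negative with probability tending to one.

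The design therefore detects $(f,s)$. By (2), its gain is at least $(1-O(\varepsilon))(\log2)\log\omega$. ∎

### 5.3 Equal block sizes

With equal sizes, the design is a subgroup of the bin permutations of Domingo-Enrich, Dwivedi and Mackey (2025). Let
$$I_2(x)=x-\mathbb E\log\cosh(x+\sqrt x\,g),$$
the capacity of the binary-input Gaussian channel at signal-to-noise ratio $x$.

**Theorem 5.2 (Equal blocks).** Let $n_1=n_2$, let $f$ be an eigendirection with $\kappa<1$, and put $\tau=1-\kappa$. Equal paired blocks give
$$\liminf_{\alpha\to0}G^*_\alpha(f)\ge\frac2\tau I_2(\tau/\kappa).$$

*Proof.* Take $d_j=4/J$ and $s=\tau J$. By (9), $v_0=\frac12\sum_ja_j$. So the values of $W(v_E)/\sqrt J$ are the averages $J^{-1}\sum_j\epsilon_jU_j$, where $\epsilon\in\{\pm1\}^J$ and the $U_j$ are i.i.d. $N(\sqrt\tau\mu,\Sigma)$. The norm of the observed average tends to $\sqrt\tau$ as $J\to\infty$.

Fix $\delta>0$ and a finite-rank projection $\Pi$ with $\mathbb E\|(I-\Pi)U_1\|^2<\delta^2$. Take a sufficiently fine finite net of unit vectors in its range. By the law of large numbers, with probability tending to one, every $\epsilon$ counted in the $p$-value satisfies
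$$J^{-1}\sum_j\epsilon_j\langle u,U_j\rangle\ge\sqrt\tau-3\delta\tag{10}$$
for some $u$ in the net. Chernoff's bound with $\lambda=\sqrt\tau/\kappa$ then bounds $J^{-1}$ times the logarithm of the $p$-value by
$$-\lambda(\sqrt\tau-3\delta)+\max_u\mathbb E\log\cosh(\lambda\langle u,U_1\rangle)+o_{\mathbb P}(1).$$

Because $\mu$ is an eigenvector, $\langle u,U_1\rangle\sim N(a,b^2)$ with $a^2\le\tau$ and $b^2\le1-a^2$. We claim the expectation is largest at $(a,b^2)=(\sqrt\tau,\kappa)$. By symmetry and convexity, we may take $a\ge0$ and $b^2=1-a^2$.

Along this curve, Gaussian integration by parts shows that the derivative in $a$ is $\lambda\{H(a)-aH'(a)\}$. Here $H(y)=\mathbb E\tanh(\lambda(y+bg))$, with $b$ held fixed. The function $H'$ is a convolution of two even unimodal functions, so it is nonincreasing on $[0,\infty)$. Since $H(0)=0$, the derivative is nonnegative, which proves the claim.

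The bound is thus at most $-I_2(\tau/\kappa)+3\lambda\delta+o_{\mathbb P}(1)$. Take $J=\lceil\ell/(I_2(\tau/\kappa)-4\lambda\delta)\rceil$, use (2), and let $\delta\to0$. ∎

The ceiling $\Lambda(\kappa)$ is the same expression with $\frac12\log(1+x)$ in place of $I_2(x)$. Both functions equal $x/2-x^2/4+x^3/6+O(x^4)$. So in this setting the lower and upper limits of $G^*_\alpha(f)$ are both
$$1+\tau/2+\tau^2/3+O(\tau^3)\qquad(\tau\to0).$$
At $\kappa=1/2$, the two bounds are about $1.35$ and $1.39$.

The ceiling is attained exactly in the limit experiment if $\epsilon$ is instead uniform on the sphere of radius $\sqrt J$. Indeed, $\mathbb E\langle u,U_1\rangle^2\le1$, so (10) then describes a cap of measure at most $(\kappa+O(\delta))^{(J-1)/2}$. This replaces $I_2(\tau/\kappa)$ by $\frac12\log(1/\kappa)$. Such contrasts come from rotations. Any improvement of the ceiling for permutations must therefore use more than the unit length of their contrasts.

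### 5.4 Representatives within blocks

For general directions we use a product of orthogonal sets of unequal sizes. This is the structure of a sparse superposition code (Joseph and Barron, 2012). Each factor plays the role of the orthogonal subgroups of Koning and Hemerik (2024).

**Theorem 5.3 (Strict gain).** For every direction with $\tau=1-\kappa>0$,
$$\liminf_{\alpha\to0}G_\alpha^*(f)\ge2\sqrt\kappa-1+\sqrt\tau\operatorname{artanh}\sqrt\tau>1 .$$

*Proof.* Let $y(t)=\sqrt{1-\tau t^2}-t\sqrt\kappa$. This function is strictly concave and decreases from $1$ to $0$ on $[0,1]$. For $\|x\|\le1$,
$$\|t\mu+y(t)\Sigma^{1/2}x\|^2\le t^2+2ty(t)\sqrt\kappa+y(t)^2=1.\tag{11}$$
Fix an integer $b$ and $\varepsilon\in(0,1)$. Put $\Delta_j=y((j-1)/b)-y(j/b)$, which increases in $j$, and set
$$s=\frac{2\ell}{(1-\varepsilon)^2b\sum_j\Delta_j^2},\qquad m_j=\big\lceil e^{(1-\varepsilon)^2bs\Delta_j^2/2}\big\rceil .$$
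Then $\prod_jm_j\ge1/\alpha$.

Form $b$ disjoint blocks, each with $\lfloor n_1/b\rfloor$ indices from the first sample and $\lfloor n_2/b\rfloor$ from the second. In block $j$, fix $m_j$ permutations whose contrasts, restricted to the block, become orthogonal as $N\to\infty$. Such permutations exist because independent uniform ones have this property in probability. The design lists all products of one permutation from each block.

Suppose a product agrees with $\sigma_0$ in a fraction $t$ of the blocks. In the limit,
$$W(v)=t\sqrt s\mu+b^{-1/2}\sum_j\xi_{j,i_j},$$
where $i_j$ is its choice in block $j$ and the $\xi_{j,i}$ are i.i.d. $N(0,\Sigma)$.

Let $\mathbb B$ be the unit ball. Since $\mathbb P(\|\xi\|\le r)\ge1/2$, the Gaussian isoperimetric inequality (Borell, 1975) gives
$$\mathbb P(\xi\notin r\mathbb B+z\Sigma^{1/2}\mathbb B)\le e^{-z^2/2}.$$
In block $j$, take $z=(1-\varepsilon/2)\sqrt{bs}\,\Delta_j$. By a union bound, all the $\xi_{j,i}$ lie in the corresponding sets with probability tending to one as $\alpha\to0$.

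The sum of $\Delta_j$ over the changed blocks is at most $y(t)$. The unchanged blocks contribute noise of order $O_{\mathbb P}(1)$. Hence, uniformly over the design,
$$W(v)/\sqrt s\in t\mu+(1-\varepsilon/2)y(t)\Sigma^{1/2}\mathbb B+o_{\mathbb P}(1).$$
If $v\ne v_0$, then $t\le1-1/b$. By (11) and convexity, the norm is then at most $1-\varepsilon/(2b)+o_{\mathbb P}(1)$. Meanwhile $\|W(v_0)\|/\sqrt s\to1$. So with probability tending to one the observed statistic is the strict maximum, and the test rejects.

By (2), the limiting gain is at least $(1-\varepsilon)^2b\sum_j\Delta_j^2$. Letting $\varepsilon\to0$ and $b\to\infty$ gives $\int_0^1y'^2$, which equals the stated expression. It exceeds $(\int_0^1y')^2=1$ because $y'$ is not constant. ∎

### 5.5 Summary: the logarithmic law

**Corollary 5.4.**

(a) For fixed $f$, we have $\liminf_{\alpha\to0}G_\alpha^*(f)>1$ if $\kappa<1$, and $G_\alpha^*(f)\to1$ if $\kappa=1$.

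(b) As $\omega=\min\{1/\kappa,\log(1/\alpha)\}\to\infty$,
$$\boxed{\ (\log2-o(1))\log\omega\le G_\alpha^*(f)\le\log\omega+O(1).\ }$$

(c) If $\Sigma$ has infinite rank, then as $\alpha\to0$,
$$(\log2-o(1))\log\log(1/\alpha)\le\sup_fG_\alpha^*(f)\le\log\log(1/\alpha)+O(1).$$

*Proof.* Part (a) follows from Theorems 4.1 and 5.3, since the full test has gain $1$. Part (b) follows from Theorems 4.1 and 5.1. The upper bound in (c) is Theorem 4.1. For the lower bound, apply (b) to an eigendirection with eigenvalue at most $1/\ell$. ∎

## 6 Conclusion

Fixed restricted permutation sets can make the MMD test more efficient by an unbounded factor, and disjoint cross-swaps between blocks are enough to do so. The factor is logarithmic in the eigenvalue ratio and at most doubly logarithmic in $1/\alpha$. The improvement at every alternative proposed by Ho (2025) cannot hold to first order for a fixed set, because each gain forces a larger loss in the leading eigendirection.

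The results have three limitations. The leading constant in Corollary 5.4(b) is located only in $[\log2,1]$. The limits take $N\to\infty$ before $\alpha\to0$, so they give no numerical guarantee at $\alpha=0.05$. Finally, blocks formed from the pooled observations, as in the simulations of Ho (2025), are not fixed designs, and the ceiling does not cover them.
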